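\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\tT}{\widetilde{\mathbb T}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\bV}{\bar V}
\newcommand{\up}{\underline p}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{A Sharp Sampling Threshold for\\ Data Synchronization at High Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

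\begin{document}
\maketitle

\begin{abstract}
When assets trade at different times, their price increments on a common clock are seen only through sums. Kong, Liu and Wu (2025) proposed to recover the increments by nuclear norm minimization. We determine how often the assets must trade for this to work. Suppose that $N$ assets follow an $r$-factor diffusion with stochastic volatility, and that asset $i$ is recorded at each of $n$ ticks with probability $p_i$. For delocalized loadings, comparable $p_i$ and $n$ much larger than $N$, exact recovery has a sharp threshold, given by a deterministic convex program. With equal leverages, a common probability and $n=N^\zeta$, $\zeta>1$, the threshold is
\[
p_c=\sqrt{\frac{r}{\min\{\zeta-1,1/2\}\,N\log N}}.
\]
The earlier theory requires a fixed fraction of the prices to be recorded, and its recovery claim needs an additional hypothesis. With idiosyncratic noise and a fixed fraction of recorded prices, we show that the penalized estimator of Kong, Liu and Wu has Frobenius error of order $1+\sqrt{N/n}$, and that this rate is minimax optimal.
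\end{abstract}

\section{Introduction}

Prices in a large panel are rarely recorded at the same instant. Ignoring this biases correlations toward zero (Epps 1979, Hayashi and Yoshida 2005) and distorts betas (Scholes and Williams 1977, Dimson 1979). Factor analysis and portfolio selection with intraday data therefore usually begin by placing all returns on one clock.

The classical remedies are of two kinds. The first selects common sampling times and discards the other observations (A\"it-Sahalia et al.\ 2010, Barndorff-Nielsen et al.\ 2011, Zhang 2011). The second imputes the missing prices from a state space model (Liu and Tang 2014, Shephard and Xiu 2017). Kong, Liu and Wu (2025), henceforth KLW, take another route. Each observed return is a sum of consecutive entries in one row of a latent increment matrix, and under a factor model that matrix is nearly of low rank. They minimize its nuclear norm subject to the observed sums.

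The central result of KLW, their Theorem 2, asserts that this program recovers the true low-rank matrix. Their Theorems 3--5 give rates for a penalized version. The scope of this theory is narrow. Their sampling assumption requires more than 13\% of all prices to be recorded, and their growth condition amounts to $N=o(n/\log n)$ when a fixed fraction is missing; see Remark~\ref{rem:compare}. Moreover, the recovery claim cannot hold under their assumptions alone, as Example~\ref{ex} shows. So the question of when the method works has remained open.

We answer it for randomly sampled prices. Our main result, Theorem~\ref{th1}, locates the boundary between success and failure, including the constant. The critical fraction of recorded prices is of order $(N\log N)^{-1/2}$ when $n$ is a power of $N$ larger than the first. The loadings and the trading probabilities may differ across assets. Theorem~\ref{th2} covers panels with $N\gg n$ and panels with idiosyncratic noise. It removes a term of order $N^{\alpha/2}(\log n/n)^{1/4}$ from the error bound of KLW, where $\alpha$ is the factor strength. Theorem~\ref{th3} shows that the resulting rate cannot be improved when a fixed fraction of prices is recorded.

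These results do not follow from the theory of matrix completion, which began with Cand\`es and Recht (2009) and has recently reached the optimal sampling order (Hariri 2026, Yan et al.\ 2026). That theory needs observed entries in every column. At our threshold, almost all columns have none. Golfing arguments have been extended to non-orthogonal measurements by Kueng and Gross (2014) and Tasissa and Lai (2018), who obtain sufficient conditions but no sharp thresholds. Mei et al.\ (2017) study algorithms for the same temporal aggregates in electricity metering.

Our proof of success uses the golfing scheme of Gross (2011), with the sup-norm control of Recht (2011) and preconditioning as in Kueng and Gross (2014). The certificate is made exact by a final correction, as in Fuchs et al.\ (2021) and Yan et al.\ (2026). We also use effective resistance bounds (Doyle and Snell 1984) and the decoupling of Gram matrices (see Vershynin 2012). The new elements are the weighted network of durations in which the scheme is run, and the reduction of both success and failure to one problem about lead--lag loadings.

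Section~\ref{sec:model} sets up the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Methodology and Model Specification}\label{sec:model}

\subsection{Asynchronous Observations and the Linear System}

On a filtered probability space with filtration $(\mathcal F_t)_{0\le t\le1}$, the vector of $N$ log-prices satisfies
\begin{equation}\label{model}
dX_t=a_t\,dt+\sigma^0\Sigma_t\,dW_t+\sigma_t^*\,dW_t^*.
\end{equation}
Here $W$ and $W^*$ are standard Brownian motions of dimensions $r$ and $N$, and $r$ is fixed. The deterministic $N\times r$ loading matrix satisfies $\sigma^{0\prime}\sigma^0=N^\alpha I_r$ with $0<\alpha\le1$. Let $U=N^{-\alpha/2}\sigma^0$ have rows $u_i'$. We call $\ell_i=\|u_i\|^2$ the leverage of asset $i$ and put $\bar\ell=\max_i\ell_i$. Note that $\sum_i\ell_i=r$.

Fix a grid $0=t_0<\dots<t_n=1$. The potential increment matrix $\Delta=(X_{it_j}-X_{it_{j-1}})_{N\times n}$ splits as
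\[
\Delta=\Pi+\Pi^*,\qquad \Pi=\sigma^0V,\qquad V=\Big(\int_{t_{j-1}}^{t_j}\Sigma_t\,dW_t\Big)_{r\times n},
\]
where $\Pi^*$ collects the drift and the idiosyncratic part.

An \emph{edge} is a pair $e=(e^-,e^+)$ of integers with $0\le e^-<e^+\le n$. Its length is $|e|=e^+-e^-$, and $\one_e\in\R^n$ is the indicator of $\{e^-+1,\dots,e^+\}$. The edge is a \emph{duration} of asset $i$ if $t_{e^-}$ and $t_{e^+}$ are consecutive recording times of that asset. For an $N\times n$ matrix $H$ with rows $H_i$, the vector $\cA(H)$ lists $H_i\one_e$ over all assets $i$ and all their durations $e$. The data are $b=\cA(\Delta)$. The orthogonal projection $\cP$ onto the range of $\cA^*$ acts on row $i$ by
\[
P_i=\sum_{e\text{ duration of }i}\one_e\one_e'/|e|.
\]

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The two estimators of KLW solve
\begin{equation}\label{nn}
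\min_H\ \|H\|_*\quad\text{subject to}\quad\cA(H)=b,
\end{equation}
which is intended for $\Pi^*=0$, and
\begin{equation}\label{pen}
(\widehat\Pi,\widehat\Delta)\in\arg\min_{H,G}\ \tfrac12\|\cA(G)-b\|^2+\tfrac\mu2\|G-H\|_F^2+\lambda\|H\|_*.
\end{equation}
Neither uses the rank or the loadings.

\subsection{Technical Assumptions}

All limits are taken as $N,n\to\infty$, and ``with high probability'' means with probability tending to one. The letters $c$ and $C$ denote positive constants. Put
\[
g=\log(Nn),\qquad \rho=\min\{n/N,\sqrt N\}.
\]

\begin{assumption}\label{a1}
We have $t_j-t_{j-1}\le C/n$. Every asset is recorded at $t_0$. For $j\ge1$, asset $i$ is recorded at $t_j$ with probability $p_i>0$, independently over $(i,j)$ and independently of $\mathcal F_1$.
\end{assumption}

We write $\up=\min_ip_i$. KLW take the grid to be the union of the recording times. The two conventions agree with high probability once $\sum_ip_i\ge2\log n$. Remark~\ref{rem:dep} relaxes the independence.

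\begin{assumption}\label{a2}
The coefficients in \eqref{model} are progressively measurable. Almost surely, $\max_i|a_{it}|+\|\Sigma_t\|+\|\sigma_t^*\|\le C$ for all $t$, and $\int_0^1\Sigma_t\Sigma_t'\,dt\succeq cI_r$.
\end{assumption}

The volatilities may be discontinuous and may depend on the driving Brownian motions. The matrix $\sigma_t^*$ need not be diagonal. The last assumption is used only for the sharp threshold.

\begin{assumption}\label{a3}
We have $\bar\ell\le C/N$, $\max_ip_i\le C\up$, and $\log\rho/\log g\to\infty$.
\end{assumption}

Its last condition holds, for example, if $n=N^\zeta$ with $\zeta>1$.

\subsection{Lead--Lag Loadings and the Asynchronicity Index}

The roughness of a finitely supported sequence $\beta=(\beta_k)_{k\in\mathbb Z}$ in $\R^r$ is
\[
\cD(\beta)=\tfrac12\sum_k\|\beta_{k+1}-\beta_k\|^2.
\]
Call a finitely supported sequence $(B_k)_{k\in\mathbb Z}$ of $N\times r$ matrices \emph{admissible} if
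\[
B_0=U,\qquad U'B_k=0\quad(k\ne0),\qquad \sum_{k\ne0}B_kB_k'\preceq I_N.
\]
Let $\beta_{ik}'$ be row $i$ of $B_k$ and $\beta_i=(\beta_{ik})_k$. The \emph{asynchronicity index} is
\begin{equation}\label{index}
\Gamma=\inf_{(B_k)\text{ admissible}}\ \max_{i\le N}\ \frac{\cD(\beta_i)}{p_i^2}.
\end{equation}
This is a convex program. It involves only the loading space and the trading probabilities.

\begin{proposition}\label{prop:index}
The index satisfies
\[
\frac r{\sum_ip_i^2}\le\Big(\frac r{\sum_ip_i\sqrt{\ell_i}}\Big)^2\le\Gamma\le\max_i\frac{\ell_i}{p_i^2}.
\]
All four quantities coincide when $\ell_i/p_i^2$ does not depend on $i$.
\end{proposition}

\section{Main Theoretical Results}\label{sec:main}

We first explain why a bound on the lengths of the durations cannot guarantee recovery.

\begin{example}\label{ex}
Let $N$ be even, $t_j=j/n$, and $X_{it}=W_t$ for all $i$, with $r=1$. After $t_0$, record the odd assets at odd ticks and the even assets at even ticks. This meets the sampling assumption of KLW, and their growth condition if $N=o(n/\log n)$.

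Multiply the loadings of the even assets by $x>0$, and divide the factor level at the even ticks by $x$. The resulting increment matrix $\Pi(x)$ has rank one, and $\cA(\Pi(x))=b$. Direct differentiation gives
\[
\frac d{dx}\|\Pi(x)\|_*^2\Big|_{x=1}=N\sum_{j=1}^n(-1)^j\big(W_{t_{j-1}}^2-W_{t_j}^2\big).
\]
This is a nonzero quadratic form in a nondegenerate Gaussian vector. Hence, almost surely, $\Pi=\Pi(1)$ does not solve \eqref{nn}. The isometry in KLW concerns matrices built on the true factor path, so it does not apply to $\Pi(x)-\Pi$.
\end{example}

Under random sampling the answer is as follows.

\begin{theorem}[Sharp threshold]\label{th1}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\Pi^*=0$, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\Gamma\le(1-\epsilon)\log\rho$, then with high probability $\Pi$ is the unique solution of \eqref{nn}.
\item[(ii)] If $\Gamma\ge(1+\epsilon)\log\rho$, then with high probability $\Pi$ is not a solution of \eqref{nn}.
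\end{enumerate}
\end{theorem}

Proposition~\ref{prop:index} turns this into explicit conditions.

\begin{corollary}
In the setting of Theorem~\ref{th1}, recovery succeeds with high probability if $p_i^2\log\rho\ge(1+\epsilon)\ell_i$ for every $i$. It fails with high probability if $\sum_ip_i^2\log\rho\le(1-\epsilon)r$. If $p_i=p$ and $\ell_i=r/N$ for all $i$, the threshold is
\[
p_c=\sqrt{\frac r{N\log\min\{n/N,\sqrt N\}}}.
\]
\end{corollary}

\begin{remark}[Interpretation of $\Gamma$ and $\rho$]
Optimality of $\Pi$ is certified by a matrix whose $i$-th row is a step function, of norm at most one, that jumps only at trades of asset $i$. The $\beta_{ik}$ are the inner products of this row with the normalized factor increments at lag $k$. Durations of length $d$ begin at a fraction of about $p_i^2$ of the ticks, and each contributes in proportion to $1/d$ to the attainable roughness. The useful lengths extend to about $\rho$. The attainable roughness is therefore $p_i^2\log\rho$. The threshold does not depend on the volatility path.
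\end{remark}

\begin{remark}[Comparison with earlier conditions]\label{rem:compare}
Assumption 1.2 of KLW bounds the longest duration by $2(1+\sqrt x)$, where $1/x$ is the fraction of recorded prices. When the durations cover the grid, their average length is $x$. So $x\le(1+\sqrt3)^2<7.5$. Theorem~\ref{th1} lets $x$ grow to the order $\sqrt{N\log\rho}$ and shows that it can grow no further.

An entry of $\Delta$ is observed directly with probability $p_i^2$. At the threshold a column contains on average $\sum_ip_i^2\asymp1/\log\rho\to0$ such entries. Entrywise completion needs at least of order $\log n$ per column. The longer durations thus reduce the required $p^2$ by a factor of order at least $\log n\log\rho$.
\end{remark}

\begin{remark}[Dependent trading]\label{rem:dep}
Adding recording times shrinks the feasible set of \eqref{nn}, so success is monotone in the sample. Suppose that, in some fixed order, each recording indicator of asset $i$ equals one with conditional probability at least $p_i$, given $\mathcal F_1$ and all earlier indicators. Generating the indicators from independent uniform variables shows that the sample contains one that satisfies Assumption~\ref{a1}. Hence Theorem~\ref{th1}(i) and Theorem~\ref{th2}(i) below remain true. This allows trading that is clustered, correlated across assets, or driven by prices. Likewise, Theorem~\ref{th1}(ii) remains true if the conditional probabilities are at most $p_i$.
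\end{remark}

The next theorem allows noise and does not need Assumption~\ref{a3}. Put $\cP_\mu=\cA^*(\cA\cA^*+\mu I)^{-1}\cA$.

\begin{theorem}[Wide panels and noise]\label{th2}
Let Assumptions \ref{a1}--\ref{a2} hold, and suppose that $\up^2\ge g^{12}\,\bar\ell\,(1+N/n)$. There are constants $C_0,C_1$ such that the following hold with high probability.
\begin{enumerate}
\item[(i)] If $\Pi^*=0$, then $\Pi$ is the unique solution of \eqref{nn}.
\item[(ii)] If $0<\mu\le1$ and $\tau:=\lambda/\mu\ge C_0\up^{-1}(1+\sqrt{N/n})$, then every solution of \eqref{pen} satisfies
\[
\|\widehat\Delta-\Pi-\cP_\mu\Pi^*\|_F\le\|\widehat\Pi-\Pi\|_F\le C_1\tau\up^{-3}.
\]
\end{enumerate}
In particular, if $\up\ge c$ and $\tau$ is of the smallest permitted order, then $\|\widehat\Pi-\Pi\|_F\le C(1+\sqrt{N/n})$.
\end{theorem}

The certificate behind Theorem~\ref{th2} uses only durations of length one, so part (i) is close to standard matrix completion. We finish with lower bounds that apply to every estimator.

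\begin{theorem}[Lower bounds]\label{th3}
Let $r=1$, $t_j=j/n$, $X_0=0$, $a_t=0$, $\Sigma_t=1$ and $\sigma_t^*=I_N$, with $W$ independent of $W^*$. Let Assumption~\ref{a1} hold with $p_i=p\ge1/n$. There is an absolute $c>0$ such that, for large $N$ and $n$,
\[
\inf_{\widetilde\Pi}\ \sup_{\sigma^0:\,\bar\ell\le2/N}P\left(\|\widetilde\Pi-\Pi\|_F^2\ge c\min\Big\{N^\alpha,\ \frac1{p^2\log(3/p)}+\frac Nn\Big\}\right)\ge c.
\]
Moreover, $E\|\widetilde\Delta-\Delta\|_F^2\ge N(1-p)$ for every estimator $\widetilde\Delta$ and every $\sigma^0$.
\end{theorem}

\begin{remark}[Convergence rates]
Suppose that a fixed fraction of prices is missing and $\lambda$ is bounded. Then the bound in Theorem 4 of KLW is a shrinkage bias plus a synchronization error of order $N^{\alpha/2}(\log n/n)^{1/4}$. Theorem~\ref{th2} has no such term. For $\alpha=1$ and $N=n^{0.9}$, their bound is at least of order $n^{0.2}$, and ours is $O(1)$. By Theorem~\ref{th3}, our rate is minimax optimal for fixed $p$ whenever $N/n\le N^\alpha$.

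Theorem~\ref{th3} has two further consequences. With noise and strong factors, no estimator of $\Pi$ has vanishing relative error unless $Np^2\log(3/p)\to\infty$. So the scale $(N\log N)^{-1/2}$ is then a barrier for all methods. Also, the full matrix $\Delta$ cannot be recovered when a fixed fraction of prices is missing. This is why Theorem~\ref{th2} centres $\widehat\Delta$ at $\Pi+\cP_\mu\Pi^*$.
\end{remark}

\section{Conclusion}\label{sec:conc}

Nuclear norm synchronization is exact with a vanishing fraction of recorded prices, and the equation $\Gamma=\log\rho$ marks its limit. With noise and dense sampling, the penalized estimator attains the minimax rate without bias correction.

Two questions remain. We do not determine the sharp threshold when $n/N$ is at most a power of $\log(Nn)$. Our upper and lower bounds for noisy data also differ in their dependence on $p$ as $p\to0$. All results are asymptotic, and we have not optimized the logarithmic factors in the side conditions.

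\section*{References}
{\small\parindent0pt\parskip2pt
A\"it-Sahalia Y, Fan J, Xiu D (2010) High-frequency covariance estimates with noisy and asynchronous financial data. \emph{J. Amer. Statist. Assoc.} 105.

Barndorff-Nielsen OE, Hansen PR, Lunde A, Shephard N (2011) Multivariate realised kernels. \emph{J. Econometrics} 162.

Cand\`es EJ, Plan Y (2010) Matrix completion with noise. \emph{Proc. IEEE} 98.

Cand\`es EJ, Recht B (2009) Exact matrix completion via convex optimization. \emph{Found. Comput. Math.} 9.

Carlen E, Kr\'ee P (1991) $L^p$ estimates on iterated stochastic integrals. \emph{Ann. Probab.} 19.

Dimson E (1979) Risk measurement when shares are subject to infrequent trading. \emph{J. Financial Econom.} 7.

Doyle PG, Snell JL (1984) \emph{Random Walks and Electric Networks}. Mathematical Association of America.

Epps TW (1979) Comovements in stock prices in the very short run. \emph{J. Amer. Statist. Assoc.} 74.

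Fuchs T, Gross D, Jung P, Krahmer F, Kueng R, St\"oger D (2021) Proof methods for robust low-rank matrix recovery. arXiv:2106.04382.

Gross D (2011) Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57.

Hariri E (2026) Optimal matrix completion. arXiv:2611.40571.

Hayashi T, Yoshida N (2005) On covariance estimation of non-synchronously observed diffusion processes. \emph{Bernoulli} 11.

Kong X, Liu C, Wu B (2025) Data synchronization at high frequencies. arXiv:2507.12220.

Kueng R, Gross D (2014) RIPless compressed sensing from anisotropic measurements. \emph{Linear Algebra Appl.} 441.

Liu C, Tang CY (2014) A quasi-maximum likelihood approach for integrated covariance matrix estimation with high frequency data. \emph{J. Econometrics} 180.

Mei J, De Castro Y, Goude Y, H\'ebrail G (2017) Nonnegative matrix factorization for time series recovery from a few temporal aggregates. \emph{Proc. ICML}, PMLR 70.

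Recht B (2011) A simpler approach to matrix completion. \emph{J. Machine Learning Res.} 12.

Scholes M, Williams J (1977) Estimating betas from nonsynchronous data. \emph{J. Financial Econom.} 5.

Shephard N, Xiu D (2017) Econometric analysis of multivariate realised QML. \emph{J. Econometrics} 201.

Tasissa A, Lai R (2018) Low-rank matrix completion in a general non-orthogonal basis. arXiv:1812.05786.

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

Vershynin R (2012) Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press.

Yan H, Cao Y, Tong Y, Zhang Q, Lu C, Hu X, Zhou B (2026) Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

Zhang L (2011) Estimating covariation: Epps effect, microstructure noise. \emph{J. Econometrics} 160.
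\par}

\appendix
\section{Technical Proofs}

Below, $m$ is a fixed integer. Constants may depend on $m$, $r$, $\epsilon$ and the constants in the assumptions, unless we say otherwise.

Put $\bV=V'(VV')^{-1/2}$, so that $U\bV'$ is the polar factor of $\Pi$. Let $S$ be the cyclic shift $(Sz)_j=z_{j-1}$ on $\R^n$, and let $\bV_k=S^k\bV$. Let $\TT$ be the space of matrices $UG+G_1\bV'$, and write $H_\perp=(I-UU')H(I-\bV\bV')$ for the projection on $\TT^\perp$. The subgradients of the nuclear norm at $\Pi$ are the matrices $U\bV'+D$ with $D\in\TT^\perp$ and $\|D\|\le1$. Hence, for $Y=U\bV'+D$ with $D\in\TT^\perp$,
\begin{equation}\label{subgrad}
\|\Pi+H\|_*\ge\|\Pi\|_*+\langle Y,H\rangle+(1-\|D\|)\|H_\perp\|_*.
\end{equation}
When $\Pi^*=0$, it follows that $\Pi$ is the unique solution of \eqref{nn} if $\cP$ is injective on $\TT$ and some such $Y$ has $\cP Y=Y$ and $\|D\|<1$. Conversely, if $\Pi$ solves \eqref{nn}, the Lagrange condition gives a subgradient $Y$ with $\cP Y=Y$.

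\subsection{Preliminary Lemmas}

\begin{proof}[Proof of Proposition~\ref{prop:index}]
The choice $B_k=0$ for $k\ne0$ gives the upper bound. For any admissible sequence,
\[
2r=\langle U,2B_0-B_1-B_{-1}\rangle\le\sum_i\sqrt{\ell_i}\,\big(\|\beta_{i0}-\beta_{i1}\|+\|\beta_{i0}-\beta_{i,-1}\|\big)\le2\sum_i\sqrt{\ell_i\cD(\beta_i)}.
\]
This gives the middle inequality. The first is Cauchy--Schwarz.
\end{proof}

The first lemma is a version of the classical logarithmic cutoff.

\begin{lemma}\label{taper}
For $m\ge2$ let $\eta_k=(1-\log(1+|k|)/\log(1+m))_+$. Given $\beta_{-m},\dots,\beta_m\in\R^r$, put $\cD_m(\beta)=\frac12\sum_{k=-m}^{m-1}\|\beta_{k+1}-\beta_k\|^2$ and $x^2=\|\beta_0\|^2+\cD_m(\beta)$. Then $\|\beta_k\|^2\le(1+2|k|)x^2$, and with an absolute constant $C$,
\[
\cD\big((\eta_k\beta_k)_k\big)^{1/2}\le\cD_m(\beta)^{1/2}+Cx/\sqrt{\log m}.
\]
\end{lemma}

\begin{proof}
The first bound is Cauchy--Schwarz. For the second, write
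\[
\eta_{k+1}\beta_{k+1}-\eta_k\beta_k=\eta_{k+1}(\beta_{k+1}-\beta_k)+(\eta_{k+1}-\eta_k)\beta_k.
\]
Since $|\eta_{k+1}-\eta_k|\le C/((1+|k|)\log m)$, the squared norms of the last terms sum to at most $Cx^2/\log m$.
\end{proof}

Fix integers $1\le h\le L\le n$. Give each edge of length at most $L$ the weight $w_e=1/\max(|e|,h)$, and put
\[
K=\sum_{|e|\le L}w_e\one_e\one_e',\qquad K_2=\sum_{|e|\le L}w_e^2\one_e\one_e'.
\]
We often use $w_e^2|e|\le w_e\le1/h$ and $\sum_ew_e\le2ng$. If $L=1$, then $K=I$.

\begin{lemma}\label{network}
\textup{(a)} We have $I/8\preceq K\preceq L^2I$, $K_2\preceq LI$, and $\one_e'K^{-1}\one_e\le2$ for $|e|\le L$.

\textup{(b)} Let $y$ be supported on $\{j+1,\dots,j+k\}$, where $k<h<L\le j\le n-L$. Then
\[
y'K^{-1}y\le\frac{\sum_a(y_a-y_{a+1})^2}{2\log(L/h)}.
\]
\end{lemma}

\begin{proof}
For $z\in\R^n$ put $x_a=z_1+\dots+z_a$, so that $z'Kz=\sum_ew_e(x_{e^+}-x_{e^-})^2$.

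(a) The upper bounds on $K$ and $K_2$ follow from $\sum_{|e|=d}(\one_e'z)^2\le d^2\|z\|^2$. Given $e$, take $L+1$ consecutive ticks that contain its endpoints. For each of the other $L-1$ ticks $v$,
\[
(\one_e'z)^2\le2(x_{e^+}-x_v)^2+2(x_v-x_{e^-})^2.
\]
Sum these inequalities and add $(\one_e'z)^2$ to both sides. Since all weights are at least $1/L$, we get $(\one_e'z)^2\le2\sum_fw_f(\one_f'z)^2$, where $f$ runs over the edges that share an endpoint with $e$. Thus $\one_e'K^{-1}\one_e\le2$. Summing over the edges $e$ of length one counts each $f$ at most four times, so $\|z\|^2\le8z'Kz$.

(b) Put $f_a=y_a-y_{a+1}$. These numbers sum to zero, so $y'z=\sum_{a=j}^{j+k}f_a(x_a-x_v)$ for every tick $v$. Hence
\[
(y'z)^2\le\|f\|^2\sum_{a=j}^{j+k}(x_a-x_v)^2.
\]
Use this with $v=j+d$ and $v=j+k-d$, for $h\le d\le L$. All the edges involved are distinct, and those used for a given $d$ have weight at least $1/d$. Therefore $2(y'z)^2\sum_{d=h}^Ld^{-1}\le\|f\|^2z'Kz$. Take $z=K^{-1}y$.
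\end{proof}

\begin{lemma}\label{factor}
Suppose that $Lg^{12}\le Cn$. With high probability, $VV'$ is invertible and the following hold.
\begin{enumerate}
\item[(V1)] $\|\bV_k'\bV_l\|\le Cg/\sqrt n$ whenever $k\not\equiv l\pmod n$.
\item[(V2)] $\|\bV'\one_e\|^2\le Cg|e|/n$ and $\|\bV_k'K^{-1}\one_e\|^2\le Cg/n$ for all $|e|\le L$ and $|k|<m$.
\item[(V3)] $\bV'K\bV\succeq(L/4)I_r$.
\item[(V4)] If $2m\le h\le L/3$, then for every $\beta$ supported on $|k|<m$, the vector $y=\sum_k\bV_k\beta_k$ satisfies
\[
y'K^{-1}y\le\frac{\cD(\beta)}{\log(L/h)}+Cg^{-5}\sum_k\|\beta_k\|^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_j=\int_{t_{j-1}}^{t_j}\Sigma_t\Sigma_t'\,dt\preceq(C/n)I$. We claim that for deterministic $z\in\R^n$ and $G\in\R^{n\times n}$, with probability at least $1-C\exp(-6g)$,
\begin{equation}\label{forms}
\|Vz\|\le C\sqrt{g/n}\,\|z\|,\qquad\Big\|VGV'-\sum_jG_{jj}c_j\Big\|\le Cg\|G\|_F/n.
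\end{equation}
We use the inequality $\|\xi_1\|_{L^q}\le2\sqrt q\,\|\langle\xi\rangle_1^{1/2}\|_{L^q}$, valid for $q\ge2$ and continuous martingales $\xi$ that start at zero (Carlen and Kr\'ee 1991). It gives $\|Vz\|_{L^q}\le C\sqrt{q/n}\,\|z\|$.

Next let $F$ and $\tilde F$ be two coordinates of $\int_0^\cdot\Sigma\,dW$. By It\^o's product rule, the corresponding entry of $VGV'-\sum_jG_{jj}c_j$ equals $\int\varphi\,dF+\int\tilde\varphi\,d\tilde F$. Here
\[
\varphi_t=\sum_kG_{jk}(\tilde F_{t\wedge t_k}-\tilde F_{t\wedge t_{k-1}})\quad\text{for }t\in(t_{j-1},t_j],
\]
and $\tilde\varphi$ is defined in the same way from $G'$ and $F$. The inequality gives $\|\varphi_t\|_{L^q}\le C\sqrt{q/n}\,\|G_j\|$. A second application, with Minkowski's inequality, gives
\[
\Big\|\int\varphi\,dF\Big\|_{L^q}\le C\sqrt q\Big(\int_0^1\|\varphi_t\|_{L^q}^2dt\Big)^{1/2}\le Cq\|G\|_F/n.
\]
Markov's inequality with $q=6g$ proves \eqref{forms}.

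We apply \eqref{forms} to $O(n^2)$ choices of $z$ and $G$. The choice $G=I$ shows that $VV'\succeq cI/2$. It also shows that the matrices $\tilde c_j=(VV')^{-1/2}c_j(VV')^{-1/2}\preceq(C/n)I$ sum to $I+O(g/\sqrt n)$. The choices $G=S^k$ give (V1). The linear bound gives (V2), because $\|K^{-1}\one_e\|^2\le16$ by Lemma~\ref{network}.

The entries of $K$ lie in $[0,L]$ and vanish at distance $L$ or more from the diagonal. So $g\|K\|_F/n\le gL\sqrt{2L/n}=o(L)$. Also $K_{jj}\ge\sum_{d\le L}d/L\ge L/2$ for $L\le j\le n-L$. This gives (V3).

Finally, the choices $G=S^{-k}K^{-1}S^l$ give, with indices modulo $n$,
\[
y'K^{-1}y=\sum_j\sum_{k,l}(K^{-1})_{j+k,j+l}\,\beta_k'\tilde c_j\beta_l+O(g/\sqrt n)\sum_k\|\beta_k\|^2.
\]
The indices $j$ outside $[2L,n-2L]$ contribute $O(L/n)\sum_k\|\beta_k\|^2$. For any other $j$, write $\tilde c_j$ as a sum of matrices $xx'$ and apply Lemma~\ref{network}(b). The inner sum is then at most
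\[
\frac1{2\log(L/h)}\sum_k(\beta_{k+1}-\beta_k)'\tilde c_j(\beta_{k+1}-\beta_k).
\]
Summing over $j$ gives (V4).
\end{proof}

\subsection{Construction of the Certificate}

The next proposition moves a given matrix $Y^0$ into the range of $\cP$ and controls the cost in operator norm with the exact constant.

\begin{proposition}\label{cert}
Let Assumptions \ref{a1}--\ref{a2} hold. Let $\tilde U$ be a deterministic matrix with orthonormal columns and rows $\tilde u_i'$, and let $\tT$ be the space of matrices $\tilde UG+G_1\bV'$. Suppose that integers $1\le h\le L$ and a number $\Lambda\le Cg$ satisfy, for all $i$,
\begin{equation}\label{cond}
\|\tilde u_i\|^2\le\Lambda p_i^2,\qquad(L-1)p_i\le\frac1g,\qquad\Lambda+\frac1{n\up^2}\le\frac{Ch}{g^{12}},\qquad\Lambda NL\le\frac{Cn}{g^{12}}.
\end{equation}
Let $Y^0$ have rows $y_i'$, where $y_i=\sum_{|k|<m}\bV_k\beta_{ik}$ and the $\beta_{ik}$ are functions of $V$. Suppose that on the event of Lemma~\ref{factor},
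\[
\|\beta_{ik}\|^2\le C\Lambda p_i^2\qquad\text{and}\qquad y_i'K^{-1}y_i\le s^2p_i^2,
\]
where $s\le1$ is a constant. Then the following hold with high probability.
\begin{enumerate}
\item[(a)] $\|H\|_F\le C\up^{-1}\|\cP H\|_F$ for all $H\in\tT$.
\item[(b)] There is $M\in\tT^\perp$ such that $Y=Y^0+M$ satisfies $\cP Y=Y$, with $\|M\|\le s+o(1)$ and $\|M\bV_k\|=o(1)$ for $|k|<m$.
\item[(c)] If $L=1$ and $Y^0\in\tT$, this $Y$ satisfies $\|Y\|_F\le C\up^{-1}\|Y^0\|_F$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first condition forces $\Lambda\ge1/N$, so $Lg^{12}\le Cn$. We condition on $V$ in the event of Lemma~\ref{factor}.

\step{Step 1: The Weighted Geometry.}
Let $\omega=(i,e)$ range over assets and edges of length at most $L$. Let $I_\omega$ have $i$-th row $\one_e'$ and all other rows zero. Write $w_\omega=w_e$, $Z_\omega=\langle Z,I_\omega\rangle$, and
\[
\langle Z,H\rangle_K=\tr(ZKH')=\sum_\omega w_\omega Z_\omega H_\omega,\qquad\|Z\|_\infty=\max_\omega|Z_\omega|/p_i.
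\]
Define $\cR:\R^{N\times n}\to\tT$ by $\langle\cR E,H\rangle_K=\langle E,H\rangle$ for all $H\in\tT$. Its kernel is $\tT^\perp$, and $\cR(ZK)=Z$ for $Z\in\tT$. Put $\phi_\omega=\cR I_\omega$.

Write $H\in\tT$ as $\tilde UG+G_1\bV'$ with $\tilde U'G_1=0$. By (V3), $\|H\|_K^2\ge\|GK^{1/2}\|_F^2+(L/4)\|G_1\|_F^2$. By Lemma~\ref{network} and (V2),
\[
|H_\omega|\le\sqrt2\,\|\tilde u_i\|\,\|GK^{1/2}\|_F+\sqrt{CgL/n}\,\|G_1\|_F.
\]
Therefore
\begin{equation}\label{lev}
\|\phi_\omega\|_K^2\le C(\Lambda p_i^2+g/n)\le Cg^{-11}hp_i^2.
\end{equation}
For $H=\cR E$, the definition of $\cR$ gives $G_1=(I-\tilde U\tilde U')E\bV(\bV'K\bV)^{-1}$. Also $\|(\bV'K\bV)^{-1}\bV'K\|^2\le\|K\|\cdot4/L\le4L$. Let $\cP^\perp$ denote the orthogonal projection on $\tT^\perp$. It annihilates $\tilde UGK$, so
\begin{equation}\label{leak}
\|\cP^\perp((\cR E)K)\|\le2\sqrt L\,\|E\bV\|.
\end{equation}

Put $Z_0=Y^0K^{-1}$. By (V2), $\|Z_0\|_\infty\le z_0:=\sqrt{Cg\Lambda/n}$. By \eqref{cond},
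\begin{equation}\label{sizes}
nz_0^2\le Cg^2,\qquad NLz_0^2\le Cg^{-11},\qquad1/(hp_i^2)\le Cng^{-12}.
\end{equation}

\step{Step 2: An Unbiased Sampling Operator.}
Let $1/(2g^2)\le\theta\le1$. Draw a sample that contains each pair $(i,j)$, $0\le j\le n$, independently with probability $\theta p_i$. Assign to the edge $e$ the window $\{kL,\dots,kL+2L-1\}\cap[0,n]$, where $k=\lfloor e^-/L\rfloor$. Let $\chi_\omega$ indicate that $e^-$ and $e^+$ are exactly the sampled ticks of asset $i$ in this window. Then
\[
\pi_\omega:=E\chi_\omega\ge(1-2/g)(\theta p_i)^2.
\]
Define
\[
\cQ Z=\sum_\omega\frac{\chi_\omega}{\pi_\omega}w_\omega Z_\omega I_\omega.
\]
Its mean is $ZK$. A selected edge joins consecutive sampled ticks, so the selected $I_\omega$ are mutually orthogonal. It follows that
\begin{equation}\label{frob}
\|\cQ Z\|_F^2=\sum_\omega\frac{\chi_\omega}{\pi_\omega^2}w_\omega^2|e|Z_\omega^2\le\frac2{(\theta\up)^2}\langle Z,\cQ Z\rangle.
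\end{equation}

We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $\xi_k$ be independent centred $d_1\times d_2$ matrices with $\|\xi_k\|\le R$, and let $v$ bound both $\|\sum E\xi_k\xi_k'\|$ and $\|\sum E\xi_k'\xi_k\|$. Then
\[
P\Big(\Big\|\sum\xi_k\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).
\]
Consequently, for deterministic matrices $X_\omega$ with dimensions at most $Nn$, with probability at least $1-\exp(-6g)$,
\begin{equation}\label{bern}
\Big\|\sum_\omega\Big(\frac{\chi_\omega}{\pi_\omega}-1\Big)X_\omega\Big\|\le C(\sqrt{gv}+gR),
\end{equation}
where now
\[
R=\max_\omega\frac{\|X_\omega\|}{\pi_\omega},\qquad v=\max\Big\{\Big\|\sum_\omega\frac{X_\omega X_\omega'}{\pi_\omega}\Big\|,\ \Big\|\sum_\omega\frac{X_\omega'X_\omega}{\pi_\omega}\Big\|\Big\}.
\]
To see this, group the terms by asset and window. In each group at most one $\chi_\omega$ is nonzero. The groups with even $k$ are independent, and so are those with odd $k$. Apply the inequality to the two families separately.

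\step{Step 3: Bounds for One Sample.}
Fix $Z$ with $\|Z\|_\infty\le z=tz_0$, and an orthogonal projection $\Phi$ on $\R^n$ of rank at most $N$. Put $E=\cQ Z-ZK$ and $\delta=Cg^{-5}/\theta$. We claim that with probability at least $1-\exp(-3g)$,
\begin{align}
&\|\cR\cQ H-H\|_K\le\delta\|H\|_K\quad(H\in\tT),&&\|\cR E\|_\infty\le\delta z,\label{b1}\\
&\|E\|\le Ctg^2/\theta,&&\|E\Phi\|\le Ctg^{-4}/\theta^2,\label{b2}\\
&\sqrt L\,\|E\bV\|\le Ctg^{-4}/\theta.\label{b3}
\end{align}

For the first bound, apply \eqref{bern} to the operators $X_\omega=w_\omega\phi_\omega\otimes\phi_\omega$ on $(\tT,\langle\cdot,\cdot\rangle_K)$. They sum to the identity. By \eqref{lev}, $v\le R\le Cg^{-11}/\theta^2$.

For the second, fix $\omega'=(i',e')$ and take $X_\omega=w_\omega Z_\omega\langle\phi_\omega,\phi_{\omega'}\rangle_K/p_{i'}$. The sum in \eqref{bern} is then $(\cR E)_{\omega'}/p_{i'}$. Use \eqref{lev} and $\sum_\omega w_\omega\langle\phi_\omega,\phi_{\omega'}\rangle_K^2=\|\phi_{\omega'}\|_K^2$. They give $v\le Cz^2g^{-11}/\theta^2$ and $R\le Czg^{-11}/\theta^2$. There are at most $\exp(2g)$ choices of $\omega'$.

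For \eqref{b2}, take $X_\omega=w_\omega Z_\omega I_\omega\Psi$ with $\Psi=I$ or $\Psi=\Phi$. By \eqref{sizes},
\[
v\le\frac{2z^2}{\theta^2}\max\{\tr(\Psi K_2),N\|K_2\|\},\qquad R\le\frac{2z}{\theta^2\up\sqrt h}\le\frac{Ctg^{-5}}{\theta^2}.
\]
Now $\tr K_2\le2ng$, $\|K_2\|\le L$ and $\tr(\Phi K_2)\le NL$. So $v\le Ct^2g^3/\theta^2$ in the first case, and $v\le Ct^2g^{-11}/\theta^2$ in the second.

For \eqref{b3}, take $X_\omega=\sqrt L\,w_\omega Z_\omega I_\omega\bV$. By (V2) and \eqref{sizes},
\[
v\le\frac{Cz^2NL}{\theta^2}\sum_e\frac{w_e^2g|e|}n\le\frac{Ct^2g^{-9}}{\theta^2},\qquad R\le\frac{Cz\sqrt{Lg}}{\theta^2\up\sqrt{hn}}\le\frac{Ctg^{-11}}{\theta^2}.
\]

\step{Step 4: The Iteration.}
Let $J=\lceil g\rceil$. Draw independent samples with $\theta_0=1-1/g$ and $\theta_1=\dots=\theta_J=1/(gJ)$. Since $\sum_q\theta_q=1$, they can be coupled so that their union lies in the actual sample. Then every selected $I_\omega$ lies in the range of $\cP$. Let $\cQ_0,\dots,\cQ_J$ be the corresponding operators.

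For $H\in\tT$, Lemma~\ref{network}, \eqref{b1} and Bessel's inequality give
\[
\|H\|_F^2\le8\|H\|_K^2\le16\langle H,\cQ_0H\rangle\le C\up^{-2}\sum_\omega\chi_\omega H_\omega^2/|e|\le C\up^{-2}\|\cP H\|_F^2.
\]
This is (a). For $0\le q\le J$ define
\[
E_q=\cQ_qZ_q-Z_qK,\qquad Z_{q+1}=-\cR E_q,
\]
and put
\[
Y_*=\cQ_0(\cR\cQ_0|_{\tT})^{-1}Z_{J+1},\qquad Y=\sum_{q=0}^J\cQ_qZ_q+Y_*.
\]
Then $\cP Y=Y$, and
\[
M:=Y-Y^0=\sum_{q=0}^JE_q+\sum_{q=1}^JZ_qK+Y_*.
\]
Applying $\cR$ gives $-\sum_{q=1}^{J+1}Z_q+\sum_{q=1}^JZ_q+Z_{J+1}=0$. So $M=\cP^\perp M$.

The matrix $Z_q$ is independent of sample $q$. Hence Step 3 applies in every round, with high probability. It gives $\|Z_q\|_\infty\le t_qz_0$, where $t_0=1$ and $t_q=Cg^{-5}(Cg^{-3})^{q-1}$ for $q\ge1$. By \eqref{b2}, and by \eqref{leak} and \eqref{b3},
\[
\sum_{q=1}^J\|E_q\|\le Cg^4\sum_{q\ge1}t_q\le\frac Cg,\qquad\sum_{q=1}^J\|\cP^\perp(Z_qK)\|\le Cg^{-2}\sum_{q\ge0}t_q\le\frac C{g^2}.
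\]
By \eqref{frob} and \eqref{b1}, $\|Y_*\|_F\le C\up^{-1}\|Z_{J+1}\|_K$. We have $\|Z\|_K^2\le2Nng\|Z\|_\infty^2$ and $\up^{-1}\le Cn$, while $t_{J+1}\le g^{-g}$. So $\|Y_*\|_F=o(1)$. Altogether,
\begin{equation}\label{first}
\|M-\cP^\perp E_0\|=o(1).
\end{equation}

In case (c) we have $Z_0=Y^0\in\tT$. Then \eqref{b1} gives $\|Z_q\|_K\le t_q\|Y^0\|_F$, and \eqref{frob} gives $\|\cQ_qZ_q\|_F\le2t_q\|Y^0\|_F/(\theta_q\up)$. Summing these bounds and the bound on $Y_*$ proves (c).

\step{Step 5: The Norm of the First Round.}
As in \eqref{frob}, the squared norm of row $i$ of $\cQ_0Z_0$ is at most
\[
(1+C/g)\sum_{\omega=(i,e)}\frac{\chi_\omega}{\pi_\omega}\cdot\frac{w_\omega(Z_0)_\omega^2}{p_i^2}.
\]
The sum has mean $y_i'K^{-1}y_i/p_i^2\le s^2$. In \eqref{bern} it has $v\le R\le Cz_0^2/(hp_i^2)\le Cg^{-10}$. Also $\|y_i\|^2\le C\Lambda p_i^2=o(1)$, because $p_i\le1/g$ if $L\ge2$, and $\Lambda\le Cg^{-12}$ if $L=1$. So with high probability every row of $E_0=\cQ_0Z_0-Y^0$ has norm at most $s+o(1)$.

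For a set $\mathcal I$ of assets, let $E^{\mathcal I}$ be $E_0$ with the rows outside $\mathcal I$ set to zero. The off-diagonal part of $E_0E_0'$ is four times the average of $E^{\mathcal I}(E^{\mathcal I^c})'$ over all $2^N$ sets $\mathcal I$. Fix $\mathcal I$, and let $\Phi$ project on the row space of $E^{\mathcal I^c}$. This projection has rank at most $N$ and is independent of $E^{\mathcal I}$. By \eqref{b2}, with probability at least $1-\exp(-3g)$,
\[
\|E^{\mathcal I}(E^{\mathcal I^c})'\|\le\|E^{\mathcal I}\Phi\|\,\|E_0\|\le Cg^{-4}\|E_0\|.
\]
By Markov's inequality, with high probability this fails for at most a fraction $\exp(-g)$ of the sets. For those sets we use the bound $\|E_0\|^2$. Thus
\[
\|E_0\|^2\le s^2+o(1)+Cg^{-4}\|E_0\|+4\exp(-g)\|E_0\|^2,
\]
and so $\|E_0\|\le s+o(1)$.

Finally, apply \eqref{b2} with the projection on the span of the columns of the $\bV_k$, $|k|<m$. It gives $\|E_0(I-\bV\bV')\bV_k\|=o(1)$. Together with \eqref{first}, these bounds prove (b).
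\end{proof}

\subsection{Proof of Theorem~\ref{th1}}

Multiplying all $p_i$ by $x$ divides $\Gamma$ by $x^2$. By monotonicity in the sample, we may assume that $\Gamma=(1-\epsilon)\log\rho$ in part (i), and $\Gamma=(1+\epsilon)\log\rho$ in part (ii). Proposition~\ref{prop:index} and Assumption~\ref{a3} then give
\begin{equation}\label{scale}
c/N\le p_i^2\log\rho\le C/N\qquad\text{for all }i.
\end{equation}
Note that $\rho$ exceeds every fixed power of $g$, and that $\log\rho\le g$.

\medskip\noindent\textbf{Proof of Part (i)}

\step{Step 1.1: Choosing the Lead--Lag Loadings.}
Take an admissible sequence with $\cD(\beta_i)\le(1-3\epsilon/4)p_i^2\log\rho$ for all $i$. Multiply it by the cutoff of Lemma~\ref{taper}, with $m$ large but fixed. The new sequence, still denoted $(B_k)$, is supported on $|k|<m$. With $\mathbf B=[B_k]_{0<|k|<m}$, it satisfies
\[
\cD(\beta_i)\le(1-\epsilon/2)p_i^2\log\rho,\qquad\|\beta_{ik}\|^2\le C/N,\qquad\|\mathbf B\|\le\eta_1<1.
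\]
Put $s=\max\{\eta_1,\sqrt{1-\epsilon/4}\}$ and $\gamma=(1-s)/2$. Let $U_1$ collect the left singular vectors of $\mathbf B$ whose singular values are at least $\gamma$. Row $i$ of $U_1$ has norm at most $\|\mathbf B_i\|/\gamma$. So $\tilde U=[U,U_1]$ has orthonormal columns and $\|\tilde u_i\|^2\le C/N$.

\step{Step 1.2: Applying Proposition~\ref{cert}.}
Let
\[
D=\sum_{k\ne0}B_k\bV_k'(I-\bV\bV')\in\TT^\perp,\qquad Y^0=U\bV'+D.
\]
The rows of $Y^0$ have the required form. Their coefficients are the $\beta_{ik}$, except that $\beta_{i0}$ changes by $o(N^{-1/2})$, by (V1). Take
\[
\Lambda=C\log\rho,\qquad h=\lceil g^{13}\rceil,\qquad L=\lfloor\rho g^{-13}\rfloor.
\]
The conditions \eqref{cond} follow from \eqref{scale}, $\rho\le\sqrt N$ and $\rho\le n/N$. We have $\log(L/h)=(1-o(1))\log\rho$ and $g^{-5}/N=o(p_i^2)$. So (V4) gives $y_i'K^{-1}y_i\le s^2p_i^2$. Proposition~\ref{cert} now shows that $\cP$ is injective on $\tT\supset\TT$. It also provides a matrix $Y=U\bV'+D+M$ with $\cP Y=Y$ and $D+M\in\TT^\perp$.

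\step{Step 1.3: Bounding $\|D+M\|$.}
Let $D_1=U_1U_1'D$. By (V1), $\|D_1\|\le s+o(1)$ and $\|D-D_1\|\le\gamma+o(1)$. Since $U_1'M=0$, the matrices $D_1D_1'$ and $MM'$ have orthogonal ranges. Since $\|M\bV_k\|=o(1)$, we have $\|MD_1'\|=o(1)$. Hence
\[
\|D_1+M\|^2\le\max\{\|D_1\|^2,\|M\|^2\}+o(1)\le s^2+o(1).
\]
So $\|D+M\|\le s+\gamma+o(1)<1$, and \eqref{subgrad} proves (i).

\medskip\noindent\textbf{Proof of Part (ii)}

We show that any certificate yields an admissible sequence that is too smooth. Fix $m$, and condition on $V$ in the event of Lemma~\ref{factor} with $h=L=1$. Let $\bar v_j'$ be the rows of $\bV$, indexed modulo $n$.

\step{Step 2.1: Sums over Durations.}
Put $\mathbf V=[\bV_k]_{-m\le k<m}$ and $F=[\bV_{k+1}-\bV_k]_{-m\le k<m}$. For an edge $e$ of any length, telescoping gives
\[
f_e:=F'\one_e=(\bar v_{e^--k}-\bar v_{e^+-k})_{-m\le k<m}.
\]
By (V2), $\|f_e\|^2\le Cg/n$. Moreover,
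\[
\sum_{|e|=d}f_ef_e'\preceq(\mathbf V-S^{-d}\mathbf V)'(\mathbf V-S^{-d}\mathbf V).
\]
By (V1), the right side is at most $5I$ for every $d$. It is at most $(2+o(1))I$ uniformly for $2m\le d\le n-2m$.

Let $L_*=\lceil ng^4/N\rceil$, which is at most $n/2$. Define
\[
\psi_1(d)=\frac{1\{d\le L_*\}}d,\qquad\psi_2(d)=\frac{2L_*1\{d>L_*\}}{d^2},\qquad\psi_3(d)=\frac1d,
\]
and $G_i^a=\sum_e\psi_a(|e|)f_ef_e'$, where $e$ runs over the durations of asset $i$. The first duration contributes $O(g/n)=o(p_i^2)$. An edge of length $d$ with $e^-\ge1$ is a duration with probability $p_i^2(1-p_i)^{d-1}$. By \eqref{scale},
\[
\sum_{d\le L_*}\frac{(1-p_i)^{d-1}}d\le2+\log\min\{L_*,1/p_i\}\le(1+o(1))\log\rho.
\]
Also $\sum_d\psi_2(d)\le2$ and $\sum_{d\le n}\psi_3(d)\le2g$. These estimates bound the means of the $G_i^a$.

For the variances, fix a unit vector $x$ and omit the first duration. The terms of $x'G_i^ax$ are nonnegative and at most $Cg/(n|e|)$. Consider the events that two distinct edges are durations. They are independent if the closed intervals are disjoint, and mutually exclusive if the interiors overlap. Otherwise the edges share one endpoint, and the joint probability is at most $p_i^3$. So the variance is at most
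\[
C(g/n)^2\,n\,(p_i^2+p_i^3g^2)\le Cg^4p_i^2/n=o(p_i^4).
\]
The dimension of $G_i^a$ is fixed. By Chebyshev's inequality and polarization, each asset satisfies
\begin{equation}\label{good}
\|G_i^1\|\le(2+o(1))p_i^2\log\rho,\qquad\|G_i^2\|\le Cp_i^2,\qquad\|G_i^3\|\le Cgp_i^2
\end{equation}
with probability $1-o(1)$, uniformly in $i$. By Markov's inequality, with high probability \eqref{good} holds for all but $o(N)$ assets. We work on this event.

\step{Step 2.2: Roughness of a Certificate.}
Suppose that $\Pi$ solves \eqref{nn}. Then some $Y$ satisfies
\[
\cP Y=Y,\qquad\|Y\|\le1,\qquad U'Y=\bV',\qquad Y\bV=U.
\]
Split $\{1,\dots,n\}$ into consecutive blocks of length $L_*$, the last possibly shorter. Let $\Phi$ project on the vectors that are constant on each block. Then $\|Y\Phi\|_F^2\le\operatorname{rank}\Phi\le2N/g^4$. So outside a set $\mathcal B$ of $o(N)$ assets, both \eqref{good} and $\|Y_i\Phi\|\le1/g$ hold.

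Take $i\notin\mathcal B$ and a unit vector $x$. Write
\[
P_iFx=\sum_{e\text{ duration of }i}(f_e'x)\one_e/|e|=z^{(1)}+z^{(2)},
\]
where $z^{(1)}$ collects the durations of length at most $L_*$. Then $\|z^{(1)}\|^2\le\|G_i^1\|$ and $\|z^{(2)}\|^2\le\|G_i^3\|$. The vector $z^{(2)}$ is constant on each block that lies within a duration. A duration has at most $2L_*$ coordinates in the other blocks, so $\|(I-\Phi)z^{(2)}\|^2\le\|G_i^2\|$. Since $Y_i=Y_iP_i$ and $\|Y_i\|\le1$,
\[
|Y_iFx|\le\|z^{(1)}\|+\|(I-\Phi)z^{(2)}\|+\|Y_i\Phi\|\,\|z^{(2)}\|\le p_i\big(\sqrt{(2+o(1))\log\rho}+C\big).
\]
Put $\hat B_k=Y\bV_k$ for $|k|\le m$, with rows $\hat\beta_{ik}'$. We have shown that
\[
\cD_m(\hat\beta_i)=\tfrac12\|Y_iF\|^2\le(1+o(1))p_i^2\log\rho\qquad(i\notin\mathcal B).
\]

\step{Step 2.3: Constructing an Admissible Sequence.}
We have $\hat B_0=U$. By (V1),
\begin{equation}\label{almost}
\big\|[\hat B_k]_{0<|k|\le m}\big\|\le1+o(1),\qquad\|U'\hat B_k\|=o(1)\quad(k\ne0).
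\end{equation}
For $i\in\mathcal B$, replace every $\hat\beta_{ik}$ by $u_i$. These rows now have $\cD_m=0$. Since $\sum_{i\in\mathcal B}\ell_i=o(1)$, the bounds \eqref{almost} still hold.

Now set $B_0=U$ and $B_k=\eta_k(I-UU')\hat B_k$ for $k\ne0$, with $B_k=0$ for $|k|>m$. This sequence is admissible for large $N$, because $\eta_k\le\eta_1<1$ for $k\ne0$. The projection $I-UU'$ changes each row by $o(N^{-1/2})$. Lemma~\ref{taper} and \eqref{scale} therefore give
\[
\Gamma\le\big(1+o(1)+C'/\sqrt{\log m}\big)^2\log\rho,
\]
where $C'$ does not depend on $m$. For large fixed $m$ this contradicts $\Gamma=(1+\epsilon)\log\rho$. \qed

\subsection{Proof of Theorem~\ref{th2}}

Apply Proposition~\ref{cert} with $h=L=m=1$, $\tilde U=U$, $Y^0=U\bV'$, $\Lambda=\bar\ell/\up^2$ and $s=1/4$. Its conditions follow from the hypothesis and $\bar\ell\ge1/N$. With high probability we obtain (a) on $\TT$ and a matrix $Y=U\bV'+M$ with
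\[
\cP Y=Y,\qquad M\in\TT^\perp,\qquad\|M\|\le1/2,\qquad\|Y\|_F\le C/\up.
\]
This proves (i). The use of a certificate to control noise goes back to Cand\`es and Plan (2010).

\step{Step 1: Bounding the Noise.}
The matrix $\cA\cA^*$ is diagonal with entries at least one. So $\cP/2\preceq\cP_\mu\preceq\cP$ for $0<\mu\le1$. Condition on the recording times. For unit vectors $x$ and $y$,
\[
x'(\cP_\mu\Pi^*)y=\langle\cP_\mu(xy'),\Pi^*\rangle,\qquad\|\cP_\mu(xy')\|_F\le1.
\]
The drift contributes at most $C\sqrt{N/n}$. The rest is the terminal value of a continuous martingale with quadratic variation at most $C/n$. Its modulus exceeds $C\sqrt{(N+n)/n}$ with probability at most $2\exp(-3(N+n))$. Take a union bound over $1/4$-nets of the two spheres, which have at most $9^N$ and $9^n$ points. With high probability,
\[
\nu:=\|\cP_\mu\Pi^*\|\le C(1+\sqrt{N/n}).
\]

\step{Step 2: Bounding the Error.}
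Minimizing \eqref{pen} over $G$ gives $\widehat\Delta=\widehat\Pi+\cP_\mu(\Delta-\widehat\Pi)$. It also shows that $\widehat\Pi$ minimizes
\[
Z\mapsto\tfrac12\langle\Delta-Z,\cP_\mu(\Delta-Z)\rangle+\tau\|Z\|_*.
\]
Put $H=\widehat\Pi-\Pi$, $x=\|\cP H\|_F$ and $y=\|H_\perp\|_*$. By (a), $\|H-H_\perp\|_F\le C\up^{-1}(x+y)$. This matrix has rank at most $2r$, so $\|H\|_*\le C\up^{-1}(x+y)$. Compare the objective at $\widehat\Pi$ and at $\Pi$, and use \eqref{subgrad}:
\[
\tfrac14x^2+\tfrac12\tau y\le\langle\cP_\mu\Pi^*,H\rangle-\tau\langle Y,H\rangle\le C\nu\up^{-1}(x+y)+C\tau\up^{-1}x.
\]
If $C_0$ is large, then $C\nu\up^{-1}\le\tau/4$. Hence $x^2+\tau y\le C\tau x/\up$. So $x\le C\tau/\up$ and $y\le C\tau/\up^2$, which gives $\|H\|_F\le C\tau/\up^3$. Finally, $\widehat\Delta-\Pi-\cP_\mu\Pi^*=(I-\cP_\mu)H$, and $I-\cP_\mu$ is a contraction. \qed

\subsection{Proof of Theorem~\ref{th3}}

\step{Step 1: Uncertainty about the Factor.}
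Take all loadings equal to $N^{(\alpha-1)/2}$. Given the data, $V'$ is Gaussian with covariance $\Omega^{-1}/n$, where $\Omega=I+N^{\alpha-1}\sum_iP_i$. Let $\nabla=I-S$. By Cauchy--Schwarz,
\[
n^2=(\tr\nabla)^2\le\tr(\Omega^{-1})\tr(\nabla'\Omega\nabla).
\]
Since $\|\nabla'\one_e\|^2\le2$ and $np\ge1$,
\[
E\tr(\nabla'P_i\nabla)\le2(p+np^2)\sum_{d\ge1}\frac{(1-p)^{d-1}}d\le8np^2\log(3/p).
\]
By Markov's inequality, $\tr(\Omega^{-1})/n\ge c/(1+N^\alpha p^2\log(3/p))$ with probability at least $1/2$.

For an estimator $\widetilde\Pi$, put $\widetilde V=N^{-\alpha}\sigma^{0\prime}\widetilde\Pi$. Then $\|\widetilde\Pi-\Pi\|_F^2\ge N^\alpha\|\widetilde V-V\|^2$. Given the data, $\|\widetilde V-V\|^2$ is the squared norm of a Gaussian vector. Its mean is at least $\tr(\Omega^{-1})/n$, and its second moment is at most three times its squared mean. By the Paley--Zygmund inequality, with probability at least $1/24$,
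\[
\|\widetilde\Pi-\Pi\|_F^2\ge c\min\Big\{N^\alpha,\frac1{p^2\log(3/p)}\Big\}.
\]

\step{Step 2: Uncertainty about the Loadings.}
Let $\delta^2=\min\{1/n,N^{\alpha-1}\}$ and $x^2=N^{\alpha-1}-\delta^2$. Give assets $2k-1$ and $2k$ the loadings $x+\delta\varepsilon_k$ and $x-\delta\varepsilon_k$, with independent uniform signs $\varepsilon_k$. If $N$ is odd, give the last asset the loading $N^{(\alpha-1)/2}$. Then $\|\sigma^0\|^2=N^\alpha$ and $\bar\ell\le2/N$.

Reveal $V$ and $\Delta$, and condition on $V$ with $1/2\le\|V\|^2\le2$, an event of high probability. The likelihood depends on $\varepsilon_k$ only through $\Delta_{2k-1}-\Delta_{2k}$, which is Gaussian with mean $2\delta\varepsilon_kV$ and covariance $2I/n$. Since $\sqrt{2n}\,\delta\|V\|\le2$, every estimate of $\varepsilon_k$ is wrong with probability at least $c_0=P(\mathcal N(0,1)>2)$. So, with probability at least $c_0/2$, a fraction at least $c_0/2$ of the estimates are wrong.

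Estimate $\varepsilon_k$ by the sign of $(\widetilde\Pi_{2k-1}-\widetilde\Pi_{2k})V'$. Each wrong sign contributes at least $2\delta^2\|V\|^2\ge\delta^2$ to $\|\widetilde\Pi-\Pi\|_F^2$. Hence, for some choice of signs, the loss is at least $c\min\{N^\alpha,N/n\}$ with probability bounded away from zero. The larger of the bounds in Steps 1 and 2 gives the first claim.

\step{Step 3: The Full Increment Matrix.}
Given the recording times, $(I-\cP)\Pi^*$ is centred and independent of $(\Pi,\cP\Pi^*)$, which determines the data. Therefore
\[
E\|\widetilde\Delta-\Delta\|_F^2\ge E\|(I-\cP)\Pi^*\|_F^2=\frac{Nn-E\operatorname{rank}\cP}n=N(1-p).
\]
This proves the second claim. \qed

\end{document}
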